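# A Short Hardness Proof for EFX Orientation on Almost Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the EFX orientation problem, agents are the vertices of a graph and items are its edges. Each item must go to one of its endpoints so that the outcome is envy-free up to any good (EFX). On simple bipartite graphs this is always possible. Blažej, Gupta, Ramanujan and Strulo proved that, for symmetric additive valuations, the problem is NP-hard very close to this class. Hardness holds on graphs two edge deletions away from bipartite when all values are binary, and one deletion away when a single edge may take another value.

We give a short, self-contained proof of both statements. It keeps their four-vertex forcing gadgets and replaces the rest of the reduction by one subdivided star per clause of a monotone formula. A small modification shows that both statements also hold when every connected component formed by the edges of value one is a path on two or five vertices.

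## 1 Introduction

Indivisible goods cannot always be divided without envy: if two agents want a single item, one of them goes without. *Envy-freeness up to any good* (EFX), which originates in the work of Caragiannis et al. [2019], tolerates envy provided that it vanishes when any one item is removed from the envied bundle. We use the version in which the removed item may have value zero.

**Our setting.** Christodoulou et al. [2023] proposed a model in which agents are vertices, items are edges, and only the endpoints of an edge may value it. An *orientation* gives each edge to one of its endpoints. They proved that deciding whether an EFX orientation exists is NP-complete. The problem remains hard on graphs with small vertex covers [Deligkas et al. 2025; Kanellopoulos et al. 2025] and on bipartite multigraphs [Hsu 2024; Afshinmehr et al. 2026].

In contrast, Zeng and Mehta [2024] showed that every simple bipartite graph has an EFX orientation under every monotone valuation. Zeng [2026] has since characterized the graphs with this property. Blažej et al. [2025] studied how the complexity depends on the *min-uncut number*, the least number of edges whose deletion leaves a bipartite graph. They showed that binary symmetric instances with min-uncut number 1 always have a solution. Their main hardness theorem says that neither the binary values nor the bound of 1 can be relaxed.

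**Our contributions.** We give a simpler proof of that theorem.

**Theorem 1** (Blažej et al. [2025, Theorem 2]). *For symmetric additive valuations on simple graphs, EFX-Orientation is NP-hard under each of the following restrictions.*

- *(I) The min-uncut number is exactly 2, and every edge has value 0 or 1.*
- *(II) The min-uncut number is exactly 1, and every edge but one has value 0 or 1.*

The original proof, the only one we know of, reduces from Multicolored Independent Set in two layers. A long path selects a vertex from each color class. An auxiliary five-vertex path for every vertex then relays the selection to the other classes without creating odd cycles. The analysis relies on preprocessing rules, a normal form ("nice" orientations), and a chain of forced choices through the auxiliary paths.

We start instead from a formula in which each clause is entirely positive or entirely negative. When a literal is selected from each clause, conflicts occur only between positive and negative clauses, so *the conflicts already form a bipartite graph*. Each conflict can therefore be a single edge, and the relay layer disappears. Selection is done by a subdivided star, which works because a tree has more vertices than edges. The analysis tracks only which vertices are envied, and needs no preprocessing or normal form. The only external result it uses is the NP-hardness of 3-SAT.

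Several ingredients come from earlier work.

- The two four-vertex gadgets, and the way they are attached, are from the original proof, where they are the second and third gadgets.
- The counting argument for trees, and the idea of Lemma 3 below, appear in Zeng and Mehta [2024, Lemma 3.1].
- The hardness of monotone satisfiability is due to Gold [1978], and encoding conflicts between complementary literal occurrences in a graph goes back to Karp [1972].
- Blažej et al. also use monotone formulas, for a separate result on planar graphs. There every clause gadget contains a triangle, so the min-uncut number is unbounded.

Our construction also gives a slightly stronger statement. Let $G_1$ be the spanning subgraph formed by the edges of value 1, and let $P_k$ be the path on $k$ vertices.

**Theorem 2.** *Both parts of Theorem 1 hold even if every connected component of $G_1$ is $P_2$ or $P_5$.*

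## 2 Preliminaries

An instance is a simple graph $G=(V,E)$ with values $w\colon E\to\mathbb{Q}_{\ge 0}$. An edge $e$ is worth $w(e)$ to both of its endpoints and 0 to every other vertex. The value $w_u(X)$ of a set $X$ of edges to a vertex $u$ is the sum of their values to $u$. A *$c$-edge* is an edge of value $c$. An edge is *valuable* if its value is nonzero.

*Orientations and envy.* An orientation gives each edge to one endpoint, which *holds* it. Let $X_u$ be the set of edges held by $u$. We say that $u$ *envies* $v$ if $w_u(X_v)>w_u(X_u)$. It *strongly envies* $v$ if $w_u(X_v\setminus\{g\})>w_u(X_u)$ for some $g\in X_v$. An orientation without strong envy is an *EFX-orientation*.

> **EFX-Orientation**
>
> **Input:** A simple graph $G$ with edge values $w$.
>
> **Question:** Does $(G,w)$ have an EFX-orientation?

*Monotone formulas.* A clause is *positive* if none of its literals is negated, and *negative* if all are. Satisfiability is NP-hard for nonempty CNF formulas with three distinct literals per clause [Garey and Johnson 1979]. Given such a formula, introduce a new variable $x'$ for each variable $x$, replace every occurrence of $\neg x$ by $x'$, and add the clause $\{\neg x,\neg x'\}$.

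This preserves satisfiability. In one direction, set $x'=\neg x$. In the other, the added clause ensures that $\neg x$ is true whenever $x'$ is. We may therefore reduce from formulas that consist of positive clauses of size three and negative clauses of size two, with at least one of each kind.

## 3 A Basic Property of EFX-orientations

Since $G$ is simple, the only edge of $X_v$ that another vertex $u$ can value is $uv$. Thus $u$ envies $v$ exactly when $v$ holds $uv$ and $w(uv)>w_u(X_u)$. In particular, envy depends only on the orientation of the valuable edges.

**Lemma 3.** *An orientation of the valuable edges extends to an EFX-orientation if and only if*

- *(a) every envied vertex holds exactly one valuable edge, and*
- *(b) no 0-edge joins two envied vertices.*

*Proof.* If $u$ envies $v$, the envy vanishes when $uv$ is removed from $X_v$, and survives the removal of any other edge. So an orientation is EFX exactly when every envied vertex holds one valuable edge and nothing else. This implies (a) and (b). Conversely, if (a) and (b) hold, give each 0-edge to an endpoint that is not envied. ∎

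## 4 NP-hardness: small distance from bipartite graphs

One reduction proves both parts of the theorem. Its two versions differ only in two edges.

**Theorem 1 (restated).** *For symmetric additive valuations on simple graphs, EFX-Orientation is NP-hard (I) with min-uncut number 2 and all values in $\{0,1\}$, and (II) with min-uncut number 1 and all values but one in $\{0,1\}$.*

*Proof.* Let $\phi$ be a formula of the form obtained in Section 2. We build $(G,w)$ in polynomial time as follows.

1. **Clauses.** For each clause $C$, create a *center* $s_C$. For each literal $\ell\in C$, create a *literal vertex* $v_{C,\ell}$ and a *leaf* $v'_{C,\ell}$, with 1-edges $s_Cv_{C,\ell}$ and $v_{C,\ell}v'_{C,\ell}$. Call this subdivided star $T_C$.
2. **Conflicts.** Add a 0-edge $v_{C,x}v_{D,\neg x}$ whenever $x\in C$ and $\neg x\in D$.
3. **Gadget.** Create vertices $a_1,a_2,b_1,b_2$ and 1-edges $a_1b_1$, $a_2b_2$. Using 0-edges, join the center of every positive clause to $a_1$ and $a_2$, and the center of every negative clause to $b_1$ and $b_2$. Finally:
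   - in version (I), add the 0-edges $a_1a_2$ and $b_1b_2$;
   - in version (II), add only the edge $b_1b_2$, with value $1/2$.

```
{a1,a2} ···· s_C ─── v_{C,x} ···· v_{D,¬x} ─── s_D ···· {b1,b2}
                        │            │
                     v'_{C,x}     v'_{D,¬x}
```

*Figure 1. One conflict between a positive clause $C$ and a negative clause $D$. Solid lines are 1-edges and dotted lines are 0-edges. Edges inside the gadget are omitted.*

**Min-uncut number.** Let $A$ consist of $a_1,a_2$, the literal vertices of positive clauses, and the centers and leaves of negative clauses. Let $B=V\setminus A$. Every edge other than $a_1a_2$ and $b_1b_2$ joins $A$ to $B$. The edge $b_1b_2$ forms a triangle with the center of a negative clause. In version (I), the edge $a_1a_2$ forms a second, disjoint triangle with the center of a positive clause. Hence the min-uncut number is exactly 2 in version (I) and exactly 1 in version (II).

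**Claim 4.** *In every EFX-orientation, some $a_i$ and some $b_j$ are envied. Consequently, no center is envied.*

*Proof.* For $i=1,2$, the holder of $a_ib_i$ is envied by the other endpoint, whose bundle is worth at most $1/2$. The two holders cannot be $b_1$ and $b_2$, since one of them would also hold $b_1b_2$ and be strongly envied. If they are $a_1$ and $a_2$, then we are in version (II) by Lemma 3(b). The endpoint of $b_1b_2$ that does not hold it then has value 0 and envies the other endpoint. In the remaining case the holders are themselves an $a_i$ and a $b_j$.

Every center therefore has a 0-edge to an envied vertex, and so is not envied, by Lemma 3(b). ∎

**Claim 5.** *If $(G,w)$ has an EFX-orientation, then $\phi$ is satisfiable.*

*Proof.* Each tree $T_C$ has more vertices than edges, so one of its vertices holds no edge of $T_C$. This vertex has value 0 and envies all its neighbors in $T_C$. At least one of those neighbors is not a leaf, and by Claim 4 it is not the center. Thus every clause has an envied literal vertex.

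By Lemma 3(b), no two envied literal vertices carry complementary literals. We can therefore make all their literals true, which satisfies $\phi$. ∎

**Claim 6.** *If $\phi$ is satisfiable, then $(G,w)$ has an EFX-orientation.*

*Proof.* Fix a satisfying assignment. In each clause $C$, choose a true literal $\ell$, root $T_C$ at the leaf $v'_{C,\ell}$, and give every other vertex of $T_C$ the edge to its parent. These other vertices have value 1 and envy nobody, while the root envies only $v_{C,\ell}$.

Give $a_1b_1$ to $a_1$ and $a_2b_2$ to $b_2$. In version (II), also give $b_1b_2$ to $b_1$. Then $a_1$ and $b_2$ envy nobody, $b_1$ envies only $a_1$, and $a_2$ envies only $b_2$.

The envied vertices are thus $a_1$, $b_2$ and the chosen literal vertices. Each holds exactly one valuable edge. No 0-edge joins two of them, because every 0-edge has an endpoint that is $a_2$, $b_1$, a center, or the literal vertex of a false literal. Lemma 3 gives an EFX-orientation. ∎

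Claims 5 and 6 show that both versions of the reduction are correct, which proves Theorem 1. ∎

## 5 NP-hardness: short paths in $G_1$

For binary symmetric valuations, Blažej et al. [2025, Theorems 3 and 4] show that the problem is solvable in linear time when $G_1$ has no induced $P_5$, and NP-hard when the components of $G_1$ are $P_2$, $P_3$ or $P_5$. We now obtain short paths and small min-uncut number in the same instance. Unlike their instances with short paths, ours need not be planar.

**Theorem 2 (restated).** *Both parts of Theorem 1 hold even if every connected component of $G_1$ is $P_2$ or $P_5$.*

*Proof.* In the construction above, the gadget contributes two copies of $P_2$ to $G_1$, and each negative clause contributes a $P_5$. Consider a positive clause $C=\{x,y,z\}$, and omit the subscript $C$. Using three new vertices $p,p',q$, replace the edges of $T_C$ by the two paths of 1-edges

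$$v'_x,\;v_x,\;s,\;p,\;p' \qquad\text{and}\qquad v'_y,\;v_y,\;q,\;v_z,\;v'_z,$$

and add the 0-edge $pq$. Do this for every positive clause, keeping all other edges. Placing $p$ in $A$ and $p',q$ in $B$ shows that the min-uncut number is unchanged. The proof of Claim 4 still shows that no center $s_C$ is envied in an EFX-orientation.

Suppose an EFX-orientation exists. By the counting argument of Claim 5, one of $v_x,s,p$ is envied, and so is one of $v_y,q,v_z$. The vertex $s$ is not envied, and $p,q$ are not both envied, so one of $v_x,v_y,v_z$ is. The rest of the proof of Claim 5 applies unchanged.

Conversely, follow the proof of Claim 6, rooting the two paths of each positive clause as follows.

- If the chosen literal is $x$, root them at $v'_x$ and $v_y$. Their envied vertices are $v_x$, $v'_y$ and $q$.
- If the chosen literal is $\ell\in\{y,z\}$, root them at $p'$ and $v'_\ell$. Their envied vertices are $p$ and $v_\ell$.

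Each of these vertices holds exactly one valuable edge. The only 0-edge incident to any of $v'_y,p,q$ is $pq$, and only one of its endpoints is envied. So Lemma 3 again gives an EFX-orientation. ∎

## 6 Concluding Remarks

The proof isolates the role of the edges that break bipartiteness. Without them, we could root every tree of $G_1$ in $B$, so that all envied vertices lie in the independent set $A$. The center of each negative clause could then be envied in place of a literal vertex. Two edges of value 0, or one of value $1/2$, force an envied gadget vertex on each side of the bipartition. This excludes all centers at once and makes every clause select a literal.
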